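# Contracting Neural Networks Beyond Static Multipliers: Dynamic LMI Conditions and a Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time firing-rate and Hopfield networks with monotone non-expansive activations. Gokhale, Proskurnikov, Kawano and Bullo certify contractivity of these networks by an LMI with a static diagonal multiplier. We construct dynamic multipliers that remain valid for arbitrarily fast variations of the activation slopes. They give a weaker LMI, which certifies contraction in a norm that need not be Euclidean. The new LMI accepts every synaptic matrix accepted by the static one. For normal matrices it certifies a strictly larger rate whenever the static rate is not already optimal. For $W=-RI+E$, the static LMI fails for some $E$ with $\|E\|_2=2\sqrt{R+1}$. The new LMI accepts every $E$ with $\|E\|_2\le(1-o(1))\,\pi R/(2\ln R)$ as $R\to\infty$, in every dimension. This threshold is asymptotically exact: slightly above it, some ReLU networks are not contracting in any norm.

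## I. Introduction

*Motivation.* A contracting recurrent network forgets its initial state exponentially fast, whatever its input. This property is used in data-driven control and implicit deep learning, where the certified weight matrices form the model class. A weaker certificate therefore gives a richer class of models.

The main theorem of Gokhale, Proskurnikov, Kawano and Bullo [1] lists eight LMIs for the contractivity of firing-rate neural networks (FRNNs) and Hopfield neural networks (HNNs). They show that the two LMIs for continuous time and monotone non-expansive (MONE) activations admit the largest sets of weights. We improve these two conditions. The static LMI uses the slope restriction at each instant separately. We exploit its effect over time intervals.

*Relevant Literature.* The closest results are [1] and its extended version [2], where the LMIs are described as the tightest obtainable from the S-lemma with incremental multiplier matrices. Optimal Euclidean rates for symmetric weights appear in [3], and $\ell_1/\ell_\infty$ conditions in [4]. Lyapunov diagonal stability gives exponential convergence to an equilibrium under constant inputs [5], which is a weaker conclusion than contraction.

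Zames–Falb multipliers do not preserve incremental positivity [6]. The subclass used for periodic forcing cannot be applied at all periods unless the circle criterion applies [7]. Our multipliers have a different form, with dynamic diagonal blocks. Nonquadratic Lyapunov functions [8] and state-space extensions [9] are earlier ways to go beyond the circle criterion for time-varying gains.

We use the framework of integral quadratic constraints [10] and the extremal norms of [8]. Our basic estimate was suggested by the relation between 2-variation and Besov norms [11]. The counterexample uses the cosecant form of Hilbert's matrix [12] and the mechanism of triangular truncation [13], which also underlies worst-case examples for Gauss–Seidel iterations [14].

*Contributions.* First, we prove a family of dynamic quadratic constraints for an arbitrary measurable gain in $[0,1]$ (Lemma 2). It yields a new contractivity LMI for continuous-time FRNNs and HNNs with MONE activations (Theorem 4).

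Second, we show that this LMI contains that of [1]. It is strictly better for normal matrices whenever any improvement is possible, and for general matrices whose static condition is tight at one simple nonzero frequency (Theorem 5).

Third, we derive a closed-form condition, namely diagonal dominance in the spectral norm up to a logarithmic factor (Theorem 6). On the matrices $-RI+E$, it raises the tolerated coupling from order $\sqrt R$ to $\pi R/(2\ln R)$. As a bound uniform in the dimension, this is asymptotically optimal among all norms (Theorem 7). We also give networks that it certifies although no Euclidean or diagonally weighted $\ell_1/\ell_\infty$ norm is contracting (Proposition 8).

Section II collects preliminaries and Section III treats Lur'e systems. Section IV contains the results on neural networks, and Section V gives a parameterization.

## II. Background

### A. Notation

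We write $|x|$ for the Euclidean norm, $\|E\|_2$ for the spectral norm, and $\|\cdot\|_{L^p}$ for norms of signals and operators on $L^p(\mathbb R)$. We set $j=\sqrt{-1}$ and $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$. For a signal $v$ with Fourier transform $\hat v$ and a weight $\phi\ge0$, let
$$\|v\|_\phi^2=\frac1{2\pi}\int_{\mathbb R}\phi(\omega)|\hat v(\omega)|^2\,d\omega .$$
A map $\Psi:\mathbb R^n\to\mathbb R^n$ is *MONE* if it acts elementwise and each component has all its difference quotients in $[0,1]$.

### B. Contraction theory

A system is *contracting with rate $c>0$* in a norm $\|\cdot\|_\star$ if any two solutions with the same input satisfy
$$\|x(t)-\tilde x(t)\|_\star\le \mathrm e^{-c(t-s)}\|x(s)-\tilde x(s)\|_\star,\qquad t\ge s .$$
It is *absolutely contracting* if one norm and one rate work for all MONE activations and all locally integrable inputs.

### C. Matrix inequalities and frequency conditions

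**Lemma 1 (Strict KYP lemma [15]).** Let $\mathcal A,\mathcal B$ and $M=M^\top$ be real matrices, where $\mathcal A$ has no eigenvalue on the imaginary axis. The following are equivalent.

1. There is a symmetric $P$ such that $2\chi^\top P(\mathcal A\chi+\mathcal Bu)+(\chi,u)^\top M(\chi,u)<0$ for all $(\chi,u)\neq0$.
2. $(\chi,u)^*M(\chi,u)<0$ for all $\omega\in\bar{\mathbb R}$ and all complex $u\ne0$, where $\chi=(j\omega I-\mathcal A)^{-1}\mathcal Bu$.

## III. Contractivity of Lur'e systems

Consider, with $A,B,C\in\mathbb R^{n\times n}$, the system
$$\dot x=Ax+B\Psi(Cx+u_1(t))+u_2(t).\tag{1}$$
The difference $\delta$ of two solutions satisfies $\dot\delta=(A+BD(t)C)\delta$, where $D(t)$ is measurable and diagonal with entries in $[0,1]$. We begin with a single entry.

Fix $\beta>0$ and $R\ge0$, and put $f_0=1/(2R+\beta)$. Let $\mathcal F$ be the set of averages, with respect to probability measures, of the constant $f_0$ and the functions $a/(a^2+\omega^2)$ with $a\ge\beta$.

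**Lemma 2 (Dynamic constraint for a time-varying gain).** Let $d:\mathbb R\to[0,1]$ be measurable, $y\in L^2(\mathbb R)$ and $v=dy$. For $r\in[0,R]$ and either choice of sign, define
$$\hat e=\frac1{r+\beta}\Big(\hat y+\frac{r\,\hat v}{\beta\pm j\omega}\Big).$$
Then $\|v\|_\phi\le\|e\|_{1/\psi}$ for all $\phi,\psi\in\mathcal F$.

*Proof.* The weights are even, so time reversal reduces the claim to the sign $+$.

*Step 1: bounds in $L^1$ and $L^\infty$.* Let $L$ and $K$ be the inverses of $\frac{d}{dt}+\beta$ and $\frac d{dt}+\beta+rd(t)$. The kernel of $K$ is $\kappa(t,s)=\exp(-\int_s^t(\beta+rd))$ for $s<t$, and
$$\int_{-\infty}^t\kappa(t,s)(\beta+rd(s))\,ds=\int_s^\infty(\beta+rd(t))\kappa(t,s)\,dt=1 .$$
Since $(r+\beta)d\le\beta+rd$, both $\|Kd\|_{L^\infty}$ and $\|dK\|_{L^1}$ are at most $1/(r+\beta)$.

Define $\mathcal T=(r+\beta)(d-r\,dKd)$. The resolvent identities $L-K=rLdK=rKdL$ give
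$$L\mathcal T=(r+\beta)Kd,\qquad \mathcal TL=(r+\beta)dK .$$
Consequently,
$$\|L\mathcal T\|_{L^\infty}\le1,\qquad\|\mathcal TL\|_{L^1}\le1,\qquad\|\mathcal T\|_{L^1},\|\mathcal T\|_{L^\infty}\le2R+\beta.\tag{2}$$
Moreover, $e=(y+rLdy)/(r+\beta)$, so $\mathcal Te=dy-r\,dKdy+r\,dKdy=v$.

*Step 2: interpolation.* For $0<h\le\infty$, let $F_h$ be convolution with $\mathrm e^{-\beta t}1_{[0,h)}(t)$. Then $F_h=L(I-\mathrm e^{-\beta h}\Sigma_h)$, where $\Sigma_h$ is the delay by $h$, and $F_\infty=L$. Put
$$\ell_h=(1-\mathrm e^{-\beta h})/\beta,\qquad \nu_h=1+\mathrm e^{-\beta h}.$$
Separately, define $F_0=I$, $\ell_0=1$ and $\nu_0=2R+\beta$. By (2), for every $h\in[0,\infty]$,
$$\|F_h\|_{L^1},\|F_h\|_{L^\infty}\le\ell_h,\qquad\|\mathcal TF_h\|_{L^1},\|F_h\mathcal T\|_{L^\infty}\le\nu_h .$$
Thus $F_h\mathcal TF_{h'}$ has norm at most $\ell_h\nu_{h'}$ on $L^1$ and at most $\nu_h\ell_{h'}$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^2$ is at most $(\ell_h\nu_h\ell_{h'}\nu_{h'})^{1/2}$.

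Let $\varphi_h=|\hat F_h|^2/(\ell_h\nu_h)$, and let $M_\phi$ be the Fourier multiplier with symbol $\sqrt\phi$. The phase of $\hat F_h$ is a unitary multiplier. Hence
$$\|M_\phi\mathcal TM_\psi\|_{L^2}\le1\tag{3}$$
whenever $\phi=\varphi_h$ and $\psi=\varphi_{h'}$.

*Step 3: averaging.* Inequality (3) says that $\|\mathcal TM_\psi f\|_\phi^2\le\|f\|_{L^2}^2$ for all $f$, so it is preserved when $\phi$ is averaged. Passing to adjoints shows the same for $\psi$.

Now $\varphi_0=f_0$, $\varphi_\infty=\beta/(\beta^2+\omega^2)$, and
$$\varphi_h(\omega)=\frac{\beta(\cosh\beta h-\cos\omega h)}{(\beta^2+\omega^2)\sinh\beta h},\qquad0<h<\infty .$$
For $a>\beta$, the function $\beta^{-1}(a^2-\beta^2)\mathrm e^{-ah}\sinh\beta h$ is a probability density on $h>0$. The corresponding average of $\varphi_h$ is
$$\frac{a^2-\beta^2}{\beta^2+\omega^2}\Big(\frac a{a^2-\beta^2}-\frac a{a^2+\omega^2}\Big)=\frac a{a^2+\omega^2}.$$
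Therefore (3) holds for all $\phi,\psi\in\mathcal F$. If $\|e\|_{1/\psi}<\infty$, apply it to $f=M_\psi^{-1}e$. Otherwise there is nothing to prove. ∎

The bound is independent of the poles, so one constraint can combine many time scales. To turn it into an LMI, fix the following *filter data*:

- numbers $\beta>0$, $R\ge0$, $\tau>0$, and a sign $\sigma\in\{1,-1\}$;
- a diagonal matrix $\Delta$ with $0\preceq\Delta\preceq RI$;
- poles $a_1,\dots,a_m\ge\beta$.

Let $\chi=(x,\xi,\zeta_1,\dots,\zeta_m,\eta_1,\dots,\eta_m)$, where each block lies in $\mathbb R^n$, and let $v,w\in\mathbb R^n$. Put $y=Cx$ and $z=y-v$. Set $(p,q)=(v,z)$ if $\sigma=1$, and $(p,q)=(z,v)$ if $\sigma=-1$. Define the linear expressions
$$e=(\beta I+\Delta)^{-1}(p+\tau q+\Delta\xi),$$
$$\dot\chi=\big((A+cI)x+Bv,\ \ \sigma(p-\beta\xi),\ \ (p-a_l\zeta_l)_{l=1}^m,\ \ (w-a_l\eta_l)_{l=1}^m\big).$$

The unknowns are a symmetric matrix $P$ and diagonal matrices $Q,U_l,V_l\succeq0$ for $0\le l\le m$, with $V_0\succ0$. With $\Lambda=\frac12\sum_{l=0}^m(U_l+V_l)$, the *dynamic LMI* requires
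$$\begin{aligned}&2\chi^\top P\dot\chi+2v^\top Qz+2w^\top\Lambda e-f_0\big(p^\top U_0p+w^\top V_0w\big)\\&\qquad-\sum_{l=1}^ma_l\big(\zeta_l^\top U_l\zeta_l+\eta_l^\top V_l\eta_l\big)<0\qquad\text{for all }(\chi,v,w)\ne0 .\end{aligned}\tag{D}$$
This quadratic form has $(2m+4)n$ variables and depends linearly on the unknowns.

**Lemma 3 (Absolute contractivity via dynamic multipliers).** Let $A+cI$ be Hurwitz, and define
$$G(j\omega)=C((j\omega-c)I-A)^{-1}B,\qquad U(\omega)=f_0U_0+\sum_{l=1}^m\frac{a_lU_l}{a_l^2+\omega^2},$$
with $V(\omega)$ defined like $U(\omega)$. For $v,y\in\mathbb C^n$, take $z,p,q,e$ as above with $\xi=p/(\beta+\sigma j\omega)$, and set
$$J_\omega(v,y)=2\operatorname{Re}v^*Qz+e^*\Lambda V(\omega)^{-1}\Lambda e-p^*U(\omega)p .$$
Then (D) holds for some $P$ if and only if
$$J_\omega(v,G(j\omega)v)<0\qquad\text{for all }\omega\in\bar{\mathbb R},\ v\ne0.\tag{4}$$
If this holds and $c>0$, then (1) is absolutely contracting with rate $c$.

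*Proof.* The state matrix in $\dot\chi$ is block triangular and has no imaginary eigenvalues. By Lemma 1, (D) is equivalent to negativity of
$$2\operatorname{Re}v^*Qz+2\operatorname{Re}w^*\Lambda e-p^*U(\omega)p-w^*V(\omega)w$$
for $y=G(j\omega)v$ and $(v,w)\neq0$. Maximizing over $w$ gives (4).

Next, let $y\in L^2$ and $v=D(t)y$. We claim that
$$\int_{\mathbb R}J_\omega(\hat v,\hat y)\,d\omega\ge0.\tag{5}$$
The first term of $J_\omega$ has a nonnegative integral because $v_i(t)z_i(t)\ge0$. The same inequality shows that $p_i=d_i(t)(p_i+\tau q_i)$ for a measurable $d_i$ with values in $[0,1]$.

Put $\alpha=\sum_l(U_l)_{ii}$ and $\alpha'=\sum_l(V_l)_{ii}$. If $\alpha>0$, apply Lemma 2 with $r=\Delta_{ii}$, $\phi=U_{ii}/\alpha$ and $\psi=V_{ii}/\alpha'$. This gives
$$\int U_{ii}|\hat p_i|^2\le\alpha\alpha'\int\frac{|\hat e_i|^2}{V_{ii}}\le\Lambda_{ii}^2\int\frac{|\hat e_i|^2}{V_{ii}} .$$
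These inequalities are trivial if $\alpha=0$. Summing over $i$ proves (5).

Now consider
$$\dot x=(A+cI)x+Bv,\qquad v=D(t)Cx,\qquad t\ge0.\tag{6}$$
Fix $T>0$, replace $D(t)$ by $0$ for $t>T$, and extend all signals by zero to $t<0$. They then belong to $L^2$, and $\hat y=G\hat v+\hat y_0$, where $y_0(t)=C\mathrm e^{(A+cI)t}x(0)$ for $t\geq 0$.

The form $J_\omega$ is bounded uniformly in $\omega$. By compactness of $\bar{\mathbb R}$, the left side of (4) is at most $-\varepsilon|v|^2$ for some $\varepsilon>0$. Thus (5) gives
$$\varepsilon\|v\|_{L^2}^2\le \Gamma\big(\|v\|_{L^2}\|y_0\|_{L^2}+\|y_0\|_{L^2}^2\big),$$
where $\Gamma$ is independent of $D$ and $T$. Hence $\|v\|_{L^2}$ is bounded by a constant times $|x(0)|$. Variation of constants and the Cauchy–Schwarz inequality give $|x(T)|\le \Gamma'|x(0)|$, with $\Gamma'$ also independent of $D$ and $T$.

Define $\|x_0\|_\star$ as the supremum of $|x(t)|$ over all $t\ge0$ and all solutions of (6) starting at $x_0$. It is a finite supremum of seminorms and is at least $|x_0|$, so it is a norm. Since gains can be concatenated, it is nonincreasing along (6). Finally, $\mathrm e^{ct}\delta(t)$ solves (6) whenever $\delta$ is a difference of solutions of (1). ∎

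## IV. Contraction of firing-rate and Hopfield neural networks

Absorbing the input matrix into $u$, the two architectures are
$$\dot x=-x+\Psi(Wx+u)\quad\text{(FRNN)},\qquad\dot x=-x+W\Psi(x)+u\quad\text{(HNN)}.$$
They have the form (1) with $(A,B,C)=(-I,I,W)$ and $(-I,W,I)$, respectively. The continuous-time MONE conditions of [1, Table I] ask for $P\succ0$ and a diagonal $Q\succ0$ such that
$$2x^\top P\big((A+cI)x+Bv\big)+2v^\top Q(Cx-v)\le0\qquad\text{for all }x,v.\tag{S}$$
We call (S) the *static LMI*. From now on $b=1-c>0$. Both LMIs make sense for every $c<1$, and they certify contraction when $c>0$.

**Theorem 4 (Dynamic contractivity condition for FRNNs and HNNs).** Let $W\in\mathbb R^{n\times n}$ and $0<c<1$. If (D) is feasible for some filter data and either architecture, then both the FRNN and the HNN are absolutely contracting with rate $c$.

*Proof.* For both architectures, $A+cI=-bI$ is Hurwitz and $G(j\omega)=W/(b+j\omega)$. Condition (4) is therefore the same for both, and Lemma 3 applies. ∎

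### A. Structural relationships with the static condition

For a diagonal $Q\succ0$, put $\Theta(\omega)=QG(j\omega)+G(j\omega)^*Q-2Q$.

**Theorem 5 (Inclusion and strict improvement).**

1. If (S) holds at rate $c<1$, then (D) is feasible at every rate $c'<c$, for any filter data.
2. Let $W$ be normal, and suppose that $b_0=\max_{\lambda\in\operatorname{spec}W}(|\lambda|+\operatorname{Re}\lambda)/2$ is positive. The supremum of the rates allowed by (S) is $1-b_0$. If $b_0$ is an eigenvalue of $W$, no norm gives absolute contraction at a larger rate. Otherwise, (D) is feasible at a larger rate, with $m=1$.
3. Let $W$ be arbitrary, and let (S) hold at rate $c<1$ with multiplier $Q$. Suppose that $\Theta(\omega)$ is singular only at $\omega=\pm\omega_0\ne0$, where its kernel is one-dimensional. Then (D) is feasible at a rate larger than $c$, with $m=1$.

*Proof.* We use three observations.

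*(a) Perturbation.* Suppose that $\Theta\preceq0$ on $\bar{\mathbb R}$. Let $J'_\omega$ be the form of Lemma 3 built from admissible $U_l,V_l$ and a diagonal $Q'$ of arbitrary signs. Suppose that $J'_\omega(v,Gv)<0$ for every nonzero $v\in\ker\Theta(\omega)$ and every $\omega$.

The weights $(Q+\varepsilon Q',\varepsilon U_l,\varepsilon V_l)$ are admissible for small $\varepsilon>0$, and they give the form $v^*\Theta v+\varepsilon J'_\omega$. By compactness of $\bar{\mathbb R}\times\{|v|=1\}$, this form satisfies (4) for small $\varepsilon$. By continuity, (4) then holds at a slightly larger rate.

*(b) Tangency.* Suppose that $\Theta\preceq0$ on $\bar{\mathbb R}$ and that $\Theta(\omega_0)v=0$ with $v\ne0$. Put $\lambda=v^*QWv/v^*Qv$. The polynomial $b\operatorname{Re}\lambda+\omega\operatorname{Im}\lambda-b^2-\omega^2$ is nonpositive and vanishes at $\omega_0$, so $\omega_0$ is a double root. With $z=G(j\omega_0)v-v$, it follows that
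$$\lambda=(b+j\omega_0)^2/b,\qquad v^*Qz=j(\omega_0/b)\,v^*Qv.\tag{7}$$

*(c) One neuron.* Let $\kappa>0$. Choose $\sigma=-1$, $\Delta=RI$, $\tau=R\kappa$, $m=1$, $a_1=1$ and $\beta\le1$. Suppose that $z_i=j\kappa\omega v_i\ne0$. Then $p_i=z_i$ and
$$(R+\beta)e_i=\Big(j\kappa\omega+\frac{R\kappa\beta}{\beta-j\omega}\Big)v_i,\qquad\text{so}\qquad|e_i|\le\Big(\frac1R+\frac\beta{\omega^2}\Big)|p_i| .$$
Take $(U_l)_{ii}=(V_l)_{ii}=1/2$ for $l=0,1$, and $Q'=0$. Neuron $i$ contributes $|e_i|^2/\phi-\phi|p_i|^2$ to $J'_\omega$, where $\phi\ge1/(2+2\omega^2)$. For large $R$ and small $\beta$, this contribution is negative at all frequencies in any given finite set not containing $0$.

*Proof of 1.* Let $G'$ and $\Theta'$ correspond to the rate $c'\le c$. Substituting $x=((j\omega-c')I-A)^{-1}Bv$ in the Hermitian form of (S) gives
$$v^*\Theta'(\omega)v\le-2(c-c')\,x^*Px.\tag{8}$$
If $x=0$, the left side equals $-2v^*Qv$. Hence $\Theta'\prec0$ on $\bar{\mathbb R}$ when $c'<c$, and (a) applies with no kernel to check. Taking $c'=c$ shows that (S) implies $\Theta\preceq0$.

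*Proof of 2.* The point $1/(b+j\omega)$ runs over the circle with center and radius $1/(2b)$. Therefore
$$\max_{\omega\in\bar{\mathbb R}}\operatorname{Re}\frac\lambda{b+j\omega}=\frac{|\lambda|+\operatorname{Re}\lambda}{2b}.$$
Testing $\Theta\preceq0$ on eigenvectors shows that (S) requires $b\ge b_0$. Conversely, $Q=I$ gives $\Theta\prec0$ for $b>b_0$. Lemma 1 then gives (S), and its upper left block forces $P\succ0$. If $b_0$ is an eigenvalue, the activation $\Psi(x)=x$ excludes larger rates.

Suppose that $b_0$ is not an eigenvalue, and take $b=b_0$ and $Q=I$. Then $\Theta\preceq0$, and $\Theta$ is diagonal in an orthonormal eigenbasis of $W$. By (7), $\ker\Theta(\omega)$ is the eigenspace of $W$ for $(b+j\omega)^2/b$. It is nontrivial for only finitely many $\omega$, all nonzero, and on it $z=j(\omega/b)v$. Apply (c) to every neuron with $\kappa=1/b$, and then apply (a).

*Proof of 3.* Let $v$ span $\ker\Theta(\omega_0)$. The frequency $-\omega_0$ is handled by conjugation. If $\operatorname{Re}\bar v_iz_i\ne0$ for some $i$, give $Q'$ a single nonzero entry $Q'_{ii}$ of the opposite sign. Take $U_l=V_l$ positive and small, and apply (a).

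Otherwise, every $\bar v_iz_i$ is imaginary. By (7), some $i$ satisfies $z_i=j\kappa\omega_0v_i\ne0$ with $\kappa>0$. Use (c) for this neuron, give the other neurons sufficiently small positive weights, and apply (a). ∎

By the inclusions proved in [1], statement 1 shows that every matrix satisfying one of the eight conditions of [1] also satisfies (D) at a positive rate. Statement 2 shows that the inclusion is strict. For example, a skew-symmetric $W$ with $\|W\|_2=2$ satisfies (D) at a positive rate, whereas (S) allows none.

### B. A closed-form condition

For $\theta\ge1$, define
$$g(\theta)=\frac2\pi\Big(\operatorname{arcosh}\theta+\theta\arcsin\frac1\theta\Big).$$
This function is increasing, $g(1)=1$, and $g(\theta)=\frac2\pi\ln\theta+O(1)$ as $\theta\to\infty$.

**Theorem 6 (Diagonal dominance in the spectral norm).** Let $W=-\Delta+E$, where $\Delta$ is diagonal and $0\preceq\Delta\preceq RI$. Let $0<c<1$, $\theta=1+2R/b$ and $g=g(\theta)$. Suppose that some diagonal $S\succ0$ satisfies
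$$\gamma:=\|S(bI+\Delta)^{-1}ES^{-1}\|_2<1/g.\tag{9}$$

1. For every $\varepsilon>0$ with $(1+\varepsilon)\gamma g<1$, (D) is feasible at rate $c$ with at most $1+\ln\theta/\ln(1+\varepsilon)$ poles. In particular, both networks are absolutely contracting with rate $c$.
2. Any two solutions of the FRNN with the same MONE activation and input satisfy the dimension-free bound
$$|S(x(t)-\tilde x(t))|\le\Big(1+\frac{2g^2}{1-\gamma g}\Big)\mathrm e^{-ct}\,|S(x(0)-\tilde x(0))| .$$

*Proof.* Take $\beta=b$, $\sigma=1$ and $\tau=1$, so that $f_0=1/(\theta b)$. Define
$$\phi(\omega)=\frac2{\pi g}\Big(\int_b^{\theta b}\frac a{a^2+\omega^2}\,\frac{da}{\sqrt{a^2-b^2}}+f_0\,\theta\arcsin\frac1\theta\Big).$$
The total mass of this mixture is one, so $\phi\in\mathcal F$. The substitution $s=\sqrt{a^2-b^2}$ gives
$$\frac2\pi\int_b^\infty\frac a{a^2+\omega^2}\,\frac{da}{\sqrt{a^2-b^2}}=\frac1{\sqrt{b^2+\omega^2}} .$$
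For $a>\theta b$, use $a/(a^2+\omega^2)\le1/a$ and $\int_{\theta b}^\infty\frac{da}{a\sqrt{a^2-b^2}}=f_0\,\theta\arcsin(1/\theta)$. We obtain
$$\phi(\omega)\ge\frac1{g\sqrt{b^2+\omega^2}},\qquad\phi(\omega)\ge\frac2{\pi g\theta b}.\tag{10}$$

*Proof of 1.* Put $a_l=b(1+\varepsilon)^{l-1}$, and move the mass of each interval $[a_l,a_{l+1})$ to $a_l$. This gives a finite mixture $\tilde\phi\ge\phi/(1+\varepsilon)$ with the stated number of poles. Denote its masses by $\mu_0>0$ and $\mu_1,\dots,\mu_m$.

Choose $Q=0$ and $U_l=V_l=\mu_lS^2$. For $y=Gv$ we have $e=(bI+\Delta)^{-1}Ev/(b+j\omega)$. By (10), $|Se|\le(1+\varepsilon)\gamma g\,\tilde\phi\,|Sv|$. Hence
$$J_\omega=|Se|^2/\tilde\phi-\tilde\phi\,|Sv|^2<0$$
on $\bar{\mathbb R}$ for $v\neq0$, which is (4).

*Proof of 2.* Since $S$ commutes with $D(t)$ and $\Delta$, we may assume $S=I$. Consider (6), truncated at time $T$ as in Lemma 3. Then $x=Lv+x(0)f$, where $f(t)=\mathrm e^{-bt}1_{t\ge0}$, and
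$$e=(bI+\Delta)^{-1}\big(ELv+Wx(0)f\big).$$
Put $\rho=\|f\|_{1/\phi}$. We have $\|(bI+\Delta)^{-1}W\|_2\le2$, and (10) gives $\|Lv\|_{1/\phi}\le g\|v\|_\phi$. Lemma 2, summed over the neurons, yields
$$\|v\|_\phi\le\gamma g\|v\|_\phi+2\rho|x(0)| .$$
Fourier inversion and the Cauchy–Schwarz inequality give $|(Lv)(T)|\le\rho\|v\|_\phi$. Thus
$$|x(T)|\le\Big(1+\frac{2\rho^2}{1-\gamma g}\Big)|x(0)| .$$
To bound $\rho$, use the first inequality of (10) for $|\omega|\le\theta b$ and the second elsewhere:
$$\rho^2\le g\Big(\frac{\operatorname{arsinh}\theta}\pi+\frac12\Big)\le g^2 .$$
The last step uses $g\ge1$ and $\operatorname{arsinh}\theta\le\operatorname{arcosh}\theta+1\le\pi g/2$. ∎

### C. Necessary versus sufficient conditions

We now determine how much coupling a given self-inhibition can tolerate. For $R>0$, consider the numbers $k$ such that $W=-RI+E$ has a given property for every $n$ and every $E\in\mathbb R^{n\times n}$ with $\|E\|_2\le k$. For either architecture, denote their supremum by:

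- $k_{\rm stat}(R)$, when the property is feasibility of (S) at some positive rate;
- $k_{\rm dyn}(R)$, when it is feasibility of (D) at some positive rate, for some filter data;
- $k_\star(R)$, when it is absolute contractivity in some norm.

**Theorem 7 (Sharp threshold).** For every $R>0$,
$$k_{\rm stat}(R)\le2\sqrt{R+1},\qquad\frac{R+1}{g(1+2R)}\le k_{\rm dyn}(R)\le k_\star(R).$$
As $R\to\infty$, both $k_{\rm dyn}(R)$ and $k_\star(R)$ equal
$$\frac{\pi R}{2\ln R}\Big(1+O\Big(\frac{\ln\ln R}{\ln R}\Big)\Big).$$
The same statements hold if $E$ is restricted to be skew-symmetric. The upper bound on $k_\star$ is witnessed by ReLU networks with constant input.

*Proof.* Let $E$ be a $2\times2$ skew-symmetric matrix of norm $k>0$. Then $W$ is normal with eigenvalues $-R\pm jk$. By Theorem 5, (S) allows a positive rate only if $\sqrt{R^2+k^2}-R<2$, that is, $k<2\sqrt{R+1}$.

The lower bound on $k_{\rm dyn}$ follows from Theorem 6 with $\Delta=RI$, $S=I$ and $c\downarrow0$. Theorem 4 gives $k_{\rm dyn}\le k_\star$. It remains to bound $k_\star$ from above.

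*Step 1: a necessary condition.* Let $W$ be invertible, and suppose that the ReLU FRNN with a constant input is contracting with rate $c$ in some norm. For each diagonal $0$–$1$ matrix $D$, the vector field is affine with Jacobian $-I+DW$ on a nonempty open set. Comparing nearby solutions for short times, and then using the semigroup property, gives
$$\|\mathrm e^{t(-I+DW)}\|\le\mathrm e^{-ct},\qquad t\ge0,\tag{11}$$
in the induced norm. For the HNN, the Jacobians are $W(-I+DW)W^{-1}$, so (11) holds for the norm $x\mapsto\|Wx\|$.

*Step 2: the coupling.* Let $n=2N+1$, and identify $\mathbb R^n$ with the sequences satisfying $x_{i+n}=-x_i$. Define
$$(Zx)_i=x_{i+1},\qquad(\mathcal Ex)_i=\sum_{l=1}^{n-1}s_lx_{i+l},\qquad s_l=\frac1{n\sin(\pi l/n)}>0 .$$
The vectors $x_i=\mathrm e^{j\pi(2\ell-1)i/n}$, $1\le\ell\le n$, form an orthogonal eigenbasis of $\mathcal E$.

For $\ell=1$ the eigenvalue is $j(n-1)/n$, because the cotangent terms cancel. Consecutive eigenvalues differ by $\frac{2j}n\sum_{l=1}^{n-1}\mathrm e^{2\pi j\ell l/n}=-2j/n$. The eigenvalues are therefore $j(n+1-2\ell)/n$. Thus $\mathcal E$ is skew-symmetric and $\|\mathcal E\|_2<1$. Also, $s_l=s_{n-l}$ and $\sin t\le t$ give
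$$\sum_{l=1}^{n-1}s_l\ge\frac2\pi\sum_{l=1}^N\frac1l\ge\frac2\pi\ln(N+1).\tag{12}$$
The matrix $W=-RI-k\mathcal E$ is invertible and commutes with $Z$.

*Step 3: cyclic activation.* Let $D_i$ be the projection onto coordinate $i$. For $h>0$, put $M_i=\mathrm e^{hD_iW}$ and $\varrho=\mathrm e^{-Rh}$. The map $M_1$ changes only $x_1$, which it replaces by
$$\varrho x_1-(1-\varrho)\frac kR\sum_{l=1}^{n-1}s_lx_{1+l}.$$
Hence $(1,\lambda,\dots,\lambda^{n-1})$ is an eigenvector of $ZM_1$ with eigenvalue $\lambda$ whenever
$$\lambda^n+\varrho=(1-\varrho)\frac kR\sum_{l=1}^{n-1}s_l\lambda^l.\tag{13}$$
Choose
$$k=\frac{\pi R}2\cdot\frac{\mathrm e^{nh}+\varrho}{(1-\varrho)\ln(N+1)}.\tag{14}$$
By (12), the left side of (13) is at most the right side at $\lambda=\mathrm e^h$. For large $\lambda$ it is greater. Thus (13) has a real root $\lambda\ge\mathrm e^h$.

Since $M_{i+1}=Z^{-i}M_1Z^i$ and $Z^n=-I$,
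$$\mathrm e^{h(-I+D_nW)}\cdots\mathrm e^{h(-I+D_1W)}=-\mathrm e^{-nh}(ZM_1)^n .$$
This product has spectral radius at least one, so (11) fails in every norm for every $c>0$. Therefore $k_\star(R)\le k$.

Finally, take $h=(\ln R)/R$ and $N=\lceil R/\ln^2R\rceil$. Then
$$\varrho=1/R,\qquad nh=O(1/\ln R),\qquad\ln(N+1)=\ln R-2\ln\ln R+o(1).$$
Substituting in (14) gives the required upper bound. The lower bound has the same asymptotics because $g(1+2R)=\frac2\pi\ln R+O(1)$. ∎

Table I evaluates the two explicit bounds. For small $R$, the closed-form condition (9) alone can be more restrictive than (S). The full condition (D) always contains (S).

**Table I.** Tolerated coupling $\|E\|_2$ for $W=-RI+E$.

| $R$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|
| Upper bound for the static LMI | 20.1 | 63.3 | 200.1 |
| Lower bound for the dynamic LMI | 22.6 | 169.1 | 1354.6 |

The next example lies outside the reach of every Euclidean test, including the exact test with $2^n$ inequalities. It also lies outside the $\ell_1/\ell_\infty$ theory.

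**Proposition 8 (Separation from Euclidean and $\ell_1/\ell_\infty$ contraction).** Let $H\in\mathbb R^{N\times N}$ be orthogonal with entries $\pm N^{-1/2}$, and let
$$W=-RI+k\begin{bmatrix}0&H\\-H^\top&0\end{bmatrix},\qquad\max\Big\{2\sqrt{R+1},\frac{R+1}{\sqrt N}\Big\}\le k<\frac{R+1}{g(1+2R)} .$$
Both networks are absolutely contracting. With ReLU activations, neither is contracting in any Euclidean norm, or in any diagonally weighted $\ell_1$ or $\ell_\infty$ norm.

*Proof.* The first statement follows from Theorem 6.

For the Euclidean claim, use (11) with $D=\operatorname{diag}(I,0)$ and $D=\operatorname{diag}(0,I)$. After conjugation by $\operatorname{diag}(I,H)$, the two Jacobians share an invariant plane. On this plane they act as
$$A_1=\begin{bmatrix}-1-R&k\\0&-1\end{bmatrix},\qquad A_2=OA_1O^\top,\qquad\text{where }O=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
If $P\succ0$ is a common strict Lyapunov matrix for this pair, so is $O^\top PO$. Their sum is $(\operatorname{tr}P)I$. Hence $A_1+A_1^\top\prec0$, which requires $k^2<4(R+1)$, a contradiction.

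Both networks have Jacobian $-I+W$ where all neurons are active. Every diagonally weighted $\ell_1$ or $\ell_\infty$ logarithmic norm of a matrix is at least the spectral abscissa of its Metzler majorant [4]. Here that abscissa is $-1-R+k\sqrt N\ge0$. ∎

For instance, $R=1000$, $k=150$ and a normalized Hadamard matrix of order $64$ satisfy the hypotheses. Condition (9) then holds with $c=1/2$.

## V. Application to weight parameterization

Theorem 6 gives networks that are contracting by construction, in the spirit of the parameterization in [1].

**Corollary 9 (Parameterization).** Fix $0<c<1$ and $R\ge0$. For diagonal $S\succ0$, diagonal $0\preceq\Delta\preceq RI$, and any $X$ with $\|X\|_2<1$, let
$$W=-\Delta+\frac1{g(1+2R/b)}\,S^{-1}(bI+\Delta)XS .$$
Then the FRNN and the HNN are absolutely contracting with rate $c$.

*Proof.* The matrix in (9) equals $X/g$. ∎

As in [1], one can write $X=Y(I+Y^\top Y)^{-1/2}$ with $Y$ unconstrained. Choosing $S=I$, $\Delta=RI$ and a skew-symmetric $X$ gives damped antisymmetric weights of the type used in [16].

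## VI. Conclusion

Dynamic multipliers strictly enlarge the set of continuous-time networks with MONE activations that can be certified as contracting. For strongly self-inhibited networks, they raise the tolerated coupling from order $\sqrt R$ to the asymptotically exact dimension-free value $\pi R/(2\ln R)$.

The contraction norm is defined implicitly, and Proposition 8 shows that it cannot always be Euclidean. Condition (D) is an LMI once $W$, the rate and the filter data are fixed, and we do not claim that it is necessary for each individual $W$. We have not improved the discrete-time conditions of [1], or those for non-monotone activations. Convex synthesis of $W$ under (D), and the exact threshold for a fixed number of neurons, are natural next problems.

## References

[1] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, "Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning," arXiv:2604.00119, 2026.

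[2] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, "A nonlinear separation principle via contraction theory: Applications to neural networks, control, and learning," arXiv:2604.15238, 2026.

[3] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo, "Euclidean contractivity of neural networks with symmetric weights," *IEEE Control Systems Letters*, 2023.

[4] A. Davydov, A. V. Proskurnikov, and F. Bullo, "Non-Euclidean contraction analysis of continuous-time neural networks," *IEEE Trans. Automatic Control*, 2025.

[5] W. Retnaraj, S. Betteti, F. Bullo, and J. Cortés, "Global stability certificates for asymmetric firing-rate networks," arXiv:2612.15707, 2026.

[6] V. V. Kulkarni and M. G. Safonov, "Incremental positivity nonpreservation by stability multipliers," *IEEE Trans. Automatic Control*, 2002.

[7] W. P. Heath, S. Das, and J. Carrasco, "Multipliers for forced Lurye systems with slope-restricted nonlinearities," arXiv:2512.24453.

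[8] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems & Control Letters*, 1989.

[9] N. E. Barabanov, "The state space extension method in the theory of absolute stability," *IEEE Trans. Automatic Control*, 2000.

[10] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automatic Control*, 1997.

[11] J. Bergh and J. Peetre, "On the spaces $V_p$ ($0<p\le\infty$)," *Boll. Un. Mat. Ital.*, 1974.

[12] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, 1974.

[13] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, 1970.

[14] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, 1994.

[15] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, 1996.

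[16] B. Chang, M. Chen, E. Haber, and E. H. Chi, "AntisymmetricRNN: A dynamical system view on recurrent neural networks," *ICLR*, 2019.
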